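# Polynomial-Time Global Approximation of Bilinear Elliptic Control Problems with a Fixed Positive Sparsity Weight in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A proximal method is presented that solves nonconvex bilinear elliptic control problems with a sparsity cost to global optimality, up to a tolerance ε in the cost. The domain is a convex polygon or polyhedron, the leading coefficients are $C^1$, the bounded control may take both signs, and the state equation is uniformly solvable. For a fixed $L^1$ weight β > 0 and fixed bounds on the data, the number of arithmetic operations is proved to be polynomial in 1/ε, uniformly in the $L^2$ weight α ∈ [0,1]. The degree depends on β and on the bounds. Under a quadratic growth condition, which holds for a dense set of targets, a greedy variant converges linearly and the degree is an absolute constant. The results extend to weakly coupled systems and to all state costs with Lipschitz gradient. In this larger class, deterministic algorithms need exponentially many cost evaluations if the sparsity term is dropped or the control enters linearly.

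## Keywords

Optimal Control, Bilinear Control, Sparsity, Global Optimization, Proximal Method, Minimum Cut

## 1. Introduction

Optimal control problems with $L^1$ costs have received much attention, because their solutions are sparse and indicate where actuators or material should be placed; see, e.g., [1]-[3]. If the control is a coefficient of the differential equation, these problems are in general nonconvex. A model problem is

$$\min\ \frac12\|y-z\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2+\beta\|u\|_{L^1}\quad\text{s.t.}\quad Ay+uy=f,\quad u_a\le u\le u_b, \tag{1.1}$$

where $A$ is an elliptic operator with Dirichlet boundary conditions.

Schindele and Borzì [1] studied inexact proximal schemes for (1.1) and found them competitive with a semismooth Newton method. In the bilinear case, their $\mathcal O(1/k^2)$ analysis requires α to dominate the negative curvature of the tracking term, so that the problem is convex. They point out that this is a strong assumption, and their last experiment uses $\alpha=10^{-5}$. This leaves open whether (1.1) can be solved efficiently when α is small or zero.

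The available theory for bilinear problems is mostly local [4] [5]. For semilinear problems, a stationary point is known to be globally optimal if its adjoint state is small relative to α [6]. Complete search in Hilbert space is analysed in [7]. Lower bounds on the optimal value are obtained from duality in [8] and from McCormick relaxations in [9] [10]. For fixed α > 0, one may also enumerate the finitely many directions of negative curvature, as is done for quadratic programs in [11], but their number can grow without bound as α → 0. None of these works gives a cost that is polynomial in the inverse accuracy uniformly in α.

The purpose of our work is to prove such a bound. We consider convex polytopal domains in dimensions two and three, $C^1$ leading coefficients, and operators $A+u$ that are uniformly invertible on the admissible set. Our results are the following.

- For fixed β > 0 and fixed bounds on the data, a control whose cost is within ε of the global minimum is computed with $C\varepsilon^{-\nu}$ arithmetic operations (Theorem 5.5). The constants are independent of α ∈ [0,1]. No sign condition is imposed on $f$, $z$ or $u$, and nothing is assumed about the minimizers.
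- Under a quadratic growth condition, which holds for a dense set of targets, $\mathcal O(\log(1/\varepsilon))$ proximal steps suffice and the exponent is absolute (Theorem 5.6).
- Both statements hold for weakly coupled systems, such as damped Helmholtz equations, and for every state cost with Lipschitz gradient on $L^2$. For this class of costs, both the sparsity term and the bilinear structure are needed (Theorem 6.1).

The exponent ν depends on β and on the data bounds, and our constants are very large. Theorem 5.5 is therefore a complexity result, and we make no claim about practical performance.

The proof uses the fact that the sparsity term keeps the negative and the positive part of an optimal control at a fixed distance from each other. At short range, the cost is convex on the positive part. On the negative part it has infinitely many directions of negative curvature, but its second derivative has a kernel of one sign, so it is submodular. We build a proximal step from these two short-range parts and compute it by a convex minimization and a minimum cut. The main estimate (Theorem 3.3) shows that a global minimizer of the full problem also minimizes the short-range model, with quadratic growth. What the model omits is compact or of higher order, and can be guessed from a finite list at each step.

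Several ingredients have precedents. High-frequency concavity of bilinear problems is used in [12] to prove bang-bang properties, and it is connected with unstable free boundary problems [13] [14]. The reduction to a minimum cut is due to [15] [16]. Averaging over shifted grids is known from Coulomb systems [17] and from approximation algorithms [18]. The repeated use of a finite net recalls the construction of exponential attractors [19].

In the next section, we collect the required facts on elliptic equations. Section 3 discusses the structure of global minimizers. The method is formulated in Section 4 and analysed in Section 5. Lower bounds are proved in Section 6, and a conclusion follows.

## 2. Elliptic Models with a Bilinear Control Mechanism

In this section, we specify the state equation. Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded convex polygon or polyhedron. Let $A_0y=-\operatorname{div}(a\nabla y)$, where $a\in C^1(\overline\Omega)^{n\times n}$ is symmetric and uniformly elliptic. The state takes values in $\mathbb R^m$, and $A_0$ acts on each component. With $A=A_0+a_0$ and $a_0\in L^\infty(\Omega)^{m\times m}$, we consider

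$$Ay+uy=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{2.1}$$

The scalar control belongs to $U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}$, with constants $u_a\le0\le u_b$ and $u_a<u_b$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $L^2$. We set $V=H^2\cap H_0^1$ and denote its dual by $V'$. The same symbols are used for vector-valued functions.

**Assumption 1.** *There is $R$ such that $\|a_0\|_{L^\infty}\le R$, $\|f\|\le R$, and, for all $u\in U_{ad}$, the operator $A+u:V\to L^2$ is bijective with $\|(A+u)^{-1}\|_{L^2\to L^2}\le R$.*

**Remark 2.1.** This assumption holds in the coercive setting of [1]. It also holds for the damped Helmholtz operator $-\Delta-\omega^2+i\gamma$ with $\gamma>0$, written as a real system, since taking imaginary parts bounds the inverse by $1/\gamma$.

The letters $C$ and $c$ denote positive constants that depend only on $\Omega,a,m,u_a,u_b,R$ and the sparsity weight β. Further dependence is indicated by a subscript.

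The operator $G=A_0^{-1}$ is bounded from $L^2$ to $V$; see ([20], Theorem 3.2.1.2). Hence the inverses of $A+u$ and $A^*+u$ are uniformly bounded from $L^2$ to $V$. By duality, these inverses and $G$ are also bounded from $V'$ to $L^2$.

Since $n\le3$, we have $H^2\subset C^{1/2}(\overline\Omega)\cap W^{1,6}$. Multiplication by a function in $H^2$ is bounded on $V$, on $H_0^1$ and on their duals. Moreover,

$$\|v\|_{V'}\le C\min\{\|v\|_{L^1},\|v\|_{H^{-1}}\},\qquad \|\phi\|_{L^\infty}^2\le C\|\phi\|_{H^1}\|\phi\|_{V}, \tag{2.2}$$

where the second estimate is Agmon's inequality.

Let Γ be the symmetric kernel of $G$, and let $\Omega^\delta=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge\delta\}$.

**Lemma 2.1.** *The following holds for every $\delta>0$.*

*i) We have $0\le\Gamma(x,x')\le C|x-x'|^{-n/3}$. Moreover, $\Gamma(x,x')\to\infty$ as $|x-x'|\to0$, uniformly for $x\in\Omega^\delta$.*

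*ii) For bounded $v$, we have $\|G|v|\|_{L^\infty}\le C\|v\|_{L^\infty}^{1/3}\|v\|_{L^1}^{2/3}$.*

*iii) If χ is smooth and supported in $\Omega^\delta$, and $v\in L^2$ vanishes within distance δ of the support of χ, then $\|\chi Gv\|_V\le C_\delta\|\chi\|_{C^2}\|v\|_{V'}$.*

*iv) The function $\Gamma(\cdot,x')$ is bounded in $C^{1/2}(\Omega^\delta\setminus B_\delta(x'))$, uniformly in $x'$.*

*Proof.* On compact subsets of a ball, the Green's function of a symmetric uniformly elliptic operator is comparable to that of the Laplacian [21]. Green's functions increase with the domain. Comparing with small balls inside Ω, and with a large ball containing Ω to which $a$ is extended, gives i). For $n=2$, the logarithm is bounded by the stated power.

Splitting the integral at radius ρ gives $G|v|\le C(\rho^{2n/3}\|v\|_{L^\infty}+\rho^{-n/3}\|v\|_{L^1})$. Optimizing ρ proves ii).

Finally, $\|Gv\|\le C\|v\|_{V'}$ and $\|\Gamma(\cdot,x')\|\le C$. Thus iii) and iv) follow from the interior $H^2$ estimate for solutions of $A_0\phi=0$ [22]. □

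## 3. Global Minimizers of Problems with a Sparsity Cost Functional

In this section, we discuss the problem

$$\min_{u\in U_{ad}}\hat J(u):=\hat J_1(u)+\hat J_2(u),\qquad \hat J_1(u)=\int_\Omega g(u)\,dx,\qquad \hat J_2(u)=\Psi(y_u), \tag{3.1}$$

where $y_u$ solves (2.1).

**Assumption 2.** *The functional $\Psi:L^2\to\mathbb R$ is differentiable, $\nabla\Psi$ is $R$-Lipschitz, and $\|\nabla\Psi(0)\|\le R$. The function $g:[u_a,u_b]\to\mathbb R$ is convex and $R$-Lipschitz, with $g(0)=0$ and $g(s)\ge\beta|s|$ for some $\beta>0$.*

Problem (1.1) is the case $\Psi(y)=\frac12\|y-z\|^2$ and $g(s)=\frac\alpha2s^2+\beta|s|$. One value of $R$ serves for all α ∈ [0,1]. Notice that Ψ need not be convex. Both assumptions are in force in Sections 3-5.

We define the adjoint state and the switching function by

$$p_u=-(A^*+u)^{-1}\nabla\Psi(y_u),\qquad \pi_u=p_u\cdot y_u.$$

The functions $y_u$, $p_u$ and $\pi_u$ are uniformly bounded in $V$. We also need the symmetric operator $T_uv=p_u\cdot G(y_uv)+y_u\cdot G(p_uv)$, whose kernel is

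$$t_u(x,x')=\big(p_u(x)\cdot y_u(x')+y_u(x)\cdot p_u(x')\big)\,\Gamma(x,x'). \tag{3.2}$$

**Lemma 3.1.** *Let $u,u+v\in U_{ad}$, $e=y_{u+v}-y_u$ and $q=p_{u+v}-p_u$. Then*

$$\|e\|+\|q\|+\|e+G(y_uv)\|_V+\|q+G(p_uv)\|_V\le C\|v\|_{V'}, \tag{3.3}$$

$$\Big|\hat J_2(u+v)-\hat J_2(u)-\langle\pi_u,v\rangle+\tfrac12\langle T_uv,v\rangle\Big|\le C\|v\|_{V'}^2, \tag{3.4}$$

$$\|\pi_{u+v}-\pi_u+T_uv-e\cdot q\|_V\le C\|v\|_{V'}. \tag{3.5}$$

*Proof.* The increments satisfy

$$(A+u+v)e=-y_uv,\qquad (A^*+u+v)q=-p_uv-\nabla\Psi(y_u+e)+\nabla\Psi(y_u).$$

This bounds $\|e\|$ and then $\|q\|$. The same equations now bound $A_0e+y_uv$ and $A_0q+p_uv$ in $L^2$, which proves (3.3).

Next, $\hat J_2(u+v)-\hat J_2(u)$ differs by at most $C\|e\|^2$ from

$$\langle\nabla\Psi(y_u),e\rangle=-\langle p_u,(A+u)e\rangle=\langle\pi_u,v\rangle+\langle p_uv,e\rangle.$$

By (3.3), replacing $e$ with $-G(y_uv)$ in the last term causes an error of at most $C\|v\|_{V'}^2$. This gives (3.4). Finally, (3.5) follows from (3.3) and $\pi_{u+v}-\pi_u=p_u\cdot e+y_u\cdot q+e\cdot q$. □

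Since $L^2$ embeds compactly in $V'$, the functional $\hat J_2$ is weakly continuous on $U_{ad}$. Therefore (3.1) has a global minimizer. We fix one, call it $\bar u$, and write $\bar y,\bar p,\bar\pi$ for the associated functions.

By (3.4) and the convexity of $g$, the first-order condition reads

$$D(v):=\int_\Omega\big(g(\bar u+v)-g(\bar u)+\bar\pi v\big)\,dx\ge0\qquad\text{whenever }\bar u+v\in U_{ad}. \tag{3.6}$$

Hence $\bar u(x)$ minimizes $g(s)+\bar\pi(x)s$ for almost every $x$. Comparison with $s=0$ shows that $\bar\pi\ge\beta$ where $\bar u<0$, and $\bar\pi\le-\beta$ where $\bar u>0$.

**Definition 3.1.** *For disjoint measurable sets $\Omega_1,\Omega_2\subset\Omega$, let $X$ be the space of $L^2$ functions that vanish outside $\Omega_1\cup\Omega_2$, and let $U=U_{ad}\cap X$. For $v\in X$, we write $v_i=v1_{\Omega_i}$ and*

$$\|v\|_X=\|v_1\|_{L^1}+\|v_2\|_{H^{-1}}.$$

*The pair $(\Omega_1,\Omega_2)$ is called adapted if*

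$$\{\bar\pi\ge\beta\}\subset\Omega_1\subset\{\bar\pi\ge\beta/2\},\qquad\{\bar\pi\le-\beta\}\subset\Omega_2\subset\{\bar\pi\le-\beta/2\}.$$

By (2.2), we have $\|v\|_{V'}\le C\|v\|_X$. In the rest of this section the pair is adapted, so that $\bar u\in U$.

The function $\bar\pi$ is bounded in $C^{1/2}$ and vanishes on $\partial\Omega$. Thus $\Omega_1$, $\Omega_2$ and $\partial\Omega$ have mutual distances of at least $3\delta_0$, with $\delta_0\ge c$. We fix smooth cutoff functions $\chi_i$ that equal one on $\Omega_i$, are supported within distance $\delta_0$ of $\Omega_i$, and satisfy $\|\chi_i\|_{C^2}\le C$.

**Lemma 3.2.** *Let $u\in U$ with $\|u-\bar u\|_X\le r\le1$, and put $e=\bar y-y_u$ and $q=\bar p-p_u$. Then*

$$|\langle e\cdot q,v\rangle|\le Cr^{4/3}\|v\|_X\quad\text{for all }v\in X, \tag{3.7}$$

$$|t_u-t_{\bar u}|\le Cr^{2/3}\,\Gamma\quad\text{on }\Omega_1\times\Omega_1. \tag{3.8}$$

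*Furthermore, there is a constant $r_*\in(0,1]$ such that $r\le r_*$ implies $\pi_u\ge\beta/4$ on $\Omega_1$ and $\pi_u\le-\beta/4$ on $\Omega_2$. In this case, for every $L>0$ there is a constant $\delta_L>0$ such that*

$$t_u(x,x')\ge L\qquad\text{for }x,x'\in\Omega_1,\ |x-x'|\le\delta_L. \tag{3.9}$$

*Proof.* Put $d=\bar u-u$. By (3.3), $e$ equals $-G(y_ud_1)-G(y_ud_2)$ up to a term of size $Cr$ in $V$. By Lemma 2.1 iii), the functions $\chi_1G(y_ud_2)$ and $\chi_2G(y_ud_1)$ also have size $Cr$ in $V$. Moreover, $\|G(y_ud_1)\|_{L^\infty}\le Cr^{2/3}$ by Lemma 2.1 ii), and $\|G(y_ud_2)\|_{H^1}\le Cr$. Together with (2.2) and $\|e\|_V\le C$, this gives

$$\|e\|_{L^\infty(\Omega_1)}\le Cr^{2/3},\qquad\|\chi_2e\|_{H^1}\le Cr,\qquad\|\chi_2e\|_{L^\infty}\le Cr^{1/2}.$$

The same bounds hold for $q$. They imply (3.8) and the sign conditions. They also give $\|e\cdot q\|_{L^\infty(\Omega_1)}\le Cr^{4/3}$ and $\|\chi_2e\cdot\chi_2q\|_{H^1}\le Cr^{3/2}$, which proves (3.7).

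The first factor in (3.2) is at least $2\pi_u(x)-C|x-x'|^{1/2}$. Thus (3.9) follows from Lemma 2.1 i). □

The next theorem is the central estimate. It shows that on $\Omega_1$ the first-order term controls the singular part of the negative curvature, with a quadratic margin.

**Theorem 3.3.** *There are constants $\Lambda_1$ and $c>0$ such that, for all $\Lambda\ge\Lambda_1$ and all $v$ vanishing outside $\Omega_1$ with $\bar u+v\in U_{ad}$,*

$$D(v)\ge c\|v\|_{L^1}^2+\frac12\max\Big\{0,\iint(t_{\bar u}-\Lambda)_+\,v(x)v(x')\,dx\,dx'\Big\}. \tag{3.10}$$

*Proof.* Write $t=t_{\bar u}$, and suppose first that $v$ has one sign. For every measurable set $E$, the control $\bar u+v1_E$ is admissible. Global optimality, (3.4) and (2.2) give a constant $C_0$ such that

$$D(v1_E)\ge\frac12\iint_{E\times E}(t-C_0)\,v(x)v(x')\,dx\,dx'. \tag{3.11}$$

Put $\ell=\delta_{C_0}/\sqrt n$. We sum (3.11) over the cubes of a grid of width ℓ, using that $D$ is additive over disjoint supports. Then we average over all translates of the grid. Two points lie in the same cube for the fraction

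$$\omega(x,x')=\prod_{i=1}^n\big(1-|x_i-x_i'|/\ell\big)_+$$

of the translates. Hence $D(v)\ge\frac12\iint\omega\,(t-C_0)\,v(x)v(x')$.

By (3.9), we have $\omega(t-C_0)\ge0$ on $\Omega_1\times\Omega_1$. On the other hand, $1-\omega\le\sqrt n\,|x-x'|/\ell$, and $|x-x'|\,|t(x,x')|\le C$ because $n\le3$. Therefore

$$\omega(t-C_0)\ge t-C_0-(1-\omega)|t|\ge t-C_1.$$

Combining the two bounds gives $\omega(t-C_0)\ge(t-C_1)_+$.

Set $\Lambda_1=C_1+1$ and let $\Lambda\ge\Lambda_1$. The difference $(t-C_1)_+-(t-\Lambda)_+$ is nonnegative. By (3.9), it is at least one when $x,x'\in\Omega_1$ and $|x-x'|\le\delta_{\Lambda_1}$. Partition Ω into at most $C$ sets $E_i$ of diameter at most $\delta_{\Lambda_1}$. The Cauchy-Schwarz inequality yields

$$D(v)-\frac12\iint(t-\Lambda)_+\,v(x)v(x')\ge\frac12\sum_i\Big(\int_{E_i}|v|\Big)^2\ge c\|v\|_{L^1}^2.$$

For general $v$, we apply this inequality to $v1_{\{v>0\}}$ and $v1_{\{v<0\}}$ and add. The two double integrals are nonnegative. Their sum is also at least the double integral for $v$, since the mixed terms are nonpositive. This proves (3.10). □

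**Remark 3.1.** Let $g(s)=\beta|s|$ and $u_a<0$, and take $\Omega_1=\{\bar\pi\ge\beta/2\}$. On $E=\{|\bar\pi-\beta|\le\tau\}$ with $\tau\le\beta/2$, let $v$ move $\bar u$ to the farther endpoint of $[u_a,0]$, and put $v=0$ elsewhere. Then $D(v)\le\tau\|v\|_{L^1}$, and (3.10) gives $|E|\le C\tau$. Measure conditions of this type are commonly assumed for bang-bang problems [5]. At the level $+\beta$, the condition holds for every global minimizer.

On $\Omega_2$, the leading term has the opposite sign, and we obtain a Gårding inequality.

**Lemma 3.4.** *There is a constant $\Lambda_2$ such that, for $u\in U$ with $\|u-\bar u\|_X\le r_*$ and all $v\in X$,*

$$-\langle T_uv_2,v_2\rangle+\Lambda_2\|Gv_2\|^2\ge c\|v_2\|_{H^{-1}}^2. \tag{3.12}$$

*Proof.* Let $\phi=Gv_2$, so that $\|\nabla\phi\|$ is equivalent to $\|v_2\|_{H^{-1}}$. For each component $y$ of $y_u$, we have

$$A_0(y\phi)=yv_2-\phi A_0y-2\operatorname{div}(\phi\,a\nabla y).$$

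Since $A_0y\in L^2$, $\nabla y\in L^6$ and $L^{6/5}\subset H^{-1}$, it follows that $\|G(yv_2)-y\phi\|_{H^1}\le C\|\phi\|_{L^3}$.

The function $\theta=\max\{-\pi_u,\beta/4\}$ is bounded in $W^{1,6}$ and equals $-\pi_u$ on $\Omega_2$. Hence

$$-\tfrac12\langle T_uv_2,v_2\rangle\ge\langle A_0\phi,\theta\phi\rangle-C\|\nabla\phi\|\|\phi\|_{L^3}\ge c\|\nabla\phi\|^2-C\|\nabla\phi\|\|\phi\|_{L^3}.$$

We conclude with $\|\phi\|_{L^3}^2\le C\|\phi\|\|\nabla\phi\|$ and Young's inequality. □

From now on, we fix $\Lambda=\max\{\Lambda_1,\Lambda_2\}$.

## 4. A Branching Proximal Method

In this section, the pair $(\Omega_1,\Omega_2)$ need not be adapted. We replace the quadratic term of the usual proximal step by the indefinite form

$$B_u(v,w)=-\iint(t_u-\Lambda)_+\,v_1(x)w_1(x')\,dx\,dx'-\langle T_uv_2,w_2\rangle+\Lambda\langle Gv_2,Gw_2\rangle. \tag{4.1}$$

Let $\mathcal N$ be a fixed finite set of continuous piecewise linear functions vanishing on $\partial\Omega$. They serve as coarse corrections of the gradient. For $u\in U$, $\psi\in\mathcal N$ and $r\in(0,1]$, the proximal step is

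$$\min_{w\in U}\ Q(w):=\hat J_1(w)+\langle\pi_u+r\psi,w-u\rangle+\tfrac12B_u(w-u,w-u). \tag{4.2}$$

The starting points are defined by an integer $M$. A *root* is a triple $(\Omega_1,\Omega_2,u_0)$ with the following properties. The sets $\Omega_1,\Omega_2\subset\Omega$ are disjoint unions of cubes of the grid of width $1/M$. The control $u_0\in U$ takes one of the values $u_a+l(u_b-u_a)/M$, $0\le l\le M$, on each of these cubes. There are finitely many roots.

We count arithmetic operations and comparisons of real numbers. Each of the following accesses to the data counts as one operation:

- the integral of $a$, $a_0$ or $f$ against a quadratic polynomial over a simplex;
- a value of $g$;
- a value $\Psi(y)$ or $\langle\nabla\Psi(y),\phi\rangle$ for finite element functions $y$ and $\phi$.

For (1.1), the last item reduces to integrals of $z$, up to an irrelevant additive constant.

Although (4.2) is nonconvex, it can be solved globally.

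**Lemma 4.1.** *Let $\Omega_1,\Omega_2$ come from a root, and let $\tau\in(0,1)$. Let $u\in U$ be piecewise constant on a refinement of the root grid of width $h\le c_{\mathcal N}\tau^2$. With $C_{\mathcal N}h^{-\nu_1}$ operations, where $\nu_1$ is an absolute constant, one can compute a control $w\in U$ that is piecewise constant on the same grid, together with $\hat J(w)$ up to an error $\tau/2$. If $B_u$ is positive semidefinite on $L^2(\Omega_2)$, then $Q(w)\le\inf_UQ+\tau$.*

*Proof.* Up to a constant, $Q$ is the sum of two independent functionals of the form

$$\int_{\Omega_i}\big(g(w)+b_iw\big)\,dx+\frac12\iint_{\Omega_i\times\Omega_i}k_i(x,x')\,w(x)w(x')\,dx\,dx',\qquad i=1,2,$$

with $k_1=-(t_u-\Lambda)_+\le0$.

We first approximate $b_i$ and $k_i$. Linear finite elements on a quasi-uniform mesh of width $H\le c$ approximate $G$, $(A+u)^{-1}$ and $(A^*+u)^{-1}$ with error $CH^2$ in the operator norm of $L^2$. This follows from the uniform $H^2$ bounds by the duality argument of [23]. Taking $H=h^2$ and using Gaussian elimination, we obtain the cell averages of $y_u$, $p_u$ and the kernels of $G$ and $G^2$ up to errors $Ch$. The same solver evaluates $\hat J$ up to an error $Ch$.

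The functions $y_u$, $p_u$ and the map $x\mapsto\Gamma(x,\cdot)\in L^2$ are bounded in $C^{1/2}$. Therefore we obtain piecewise constant $\tilde b_i$ and symmetric $\tilde k_i$ with $L^2$ errors $C_{\mathcal N}h^{1/2}$ and with $\tilde k_1\le0$. We also replace $g$ by its linear interpolant at equidistant nodes $u_a=s_0<\dots<s_L=u_b$, where $L=\lceil1/h\rceil$. These changes perturb $Q$ by at most $C_{\mathcal N}h^{1/2}$, uniformly on $U$. By Jensen's inequality, taking cell averages of $w$ does not increase the perturbed functional. Thus we may restrict $w$ to piecewise constant functions.

On $\Omega_2$, under the stated hypothesis, adding $Ch^{1/2}\|w\|^2$ makes the perturbed quadratic part convex. Its gradient has Lipschitz constant $C$ in $L^2$, and $U$ is bounded. Hence $j$ proximal gradient steps have error at most $C/j$ ([24], Theorem 3.1). We perform $\lceil1/h\rceil$ steps. Their result is admissible whether or not the hypothesis holds.

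On $\Omega_1$, restricting the values of $w$ to the nodes costs at most $C_{\mathcal N}h$. Write the value on the cell $i$ as

$$w^i=u_a+\frac{u_b-u_a}L\sum_{l=1}^L\xi_{il},\qquad\xi_{il}\in\{0,1\},$$

and replace $g(w^i)$ by $g(u_a)+\sum_l\xi_{il}(g(s_l)-g(s_{l-1}))$. By convexity, this expression is at least $g(w^i)$, with equality if the ones precede the zeros. The minimum is therefore unchanged, and every binary minimizer yields a minimizer $w$.

We now have a quadratic polynomial in binary variables whose mixed coefficients are nonpositive. Since $-2\xi\xi'=|\xi-\xi'|-\xi-\xi'$, it is the cut function of a graph with nonnegative capacities plus an affine term. It is minimized exactly by one minimum cut computation [15] [16], which takes polynomially many operations. □

We denote the result of this lemma by $\operatorname{step}(u,r\psi,\tau)$. Our method is the following.

---

**Algorithm 1** (Branching proximal (BP) method)

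**Require:** $M$, $\mathcal N$, $\eta\in(0,1)$, $r_0\in(0,1]$, depth $K\ge1$

**for** every root $(\Omega_1,\Omega_2,u_0)$ **do**

Initialize: $\mathcal L_0=\{u_0\}$; $j=0$

**while** $j<K$ **do**

1. $r_j=2^{-j}r_0$
2. $\mathcal L_{j+1}=\{\operatorname{step}(u,r_j\psi,\eta r_j^2):u\in\mathcal L_j,\ \psi\in\mathcal N\}$
3. In the *greedy variant* only: keep one element of $\mathcal L_{j+1}$ with the least computed cost
4. $j=j+1$

**end while**

**end for**

**Return** a control with the least computed cost among all lists $\mathcal L_K$

---

All controls are represented on one grid. Its width is of order $16^{-K}$ and is chosen to meet the requirement of Lemma 4.1 in the last step.

## 5. Convergence Analysis of the Branching Proximal Method

In this section, we show that one branch of Algorithm 1 converges linearly to $\bar u$. In Lemmas 5.1-5.3, the pair $(\Omega_1,\Omega_2)$ is adapted. We start by proving that the part of $-T_u$ omitted from $B_u$ is compact.

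**Lemma 5.1.** *Let $u\in U$ with $\|u-\bar u\|_X\le r_*$. For every $\eta>0$ and $d\in X$, there is $\kappa\in V$ with $\|\kappa\|_V\le C_\eta\|d\|_X$ such that*

$$|\langle T_ud+\kappa,v\rangle+B_u(d,v)|\le\eta\|d\|_X\|v\|_X\qquad\text{for all }v\in X. \tag{5.1}$$

*Proof.* By (4.1), we have $-\langle T_ud,v\rangle-B_u(d,v)=\langle\kappa_1,v_1\rangle+\langle\kappa_2,v_2\rangle$, where

$$\kappa_1=-\int_{\Omega_1}\min\{t_u(\cdot,x'),\Lambda\}\,d_1(x')\,dx'-\chi_1T_ud_2,\qquad\kappa_2=-\chi_2T_ud_1-\Lambda G^2d_2.$$

By Lemma 2.1 iii), the functions $\chi_1T_ud_2$ and $\kappa_2$ have norm at most $C\|d\|_X$ in $V$.

Let $x,x'\in\Omega_1$. By (3.9), the function $\min\{t_u(x,x'),\Lambda\}$ equals Λ for $|x-x'|\le\delta_\Lambda$. By Lemma 2.1 iv), it is bounded in $C^{1/2}$ as a function of $x$ for $|x-x'|\ge\delta_\Lambda/2$. Any two points at distance below $\delta_\Lambda/2$ lie together in one of these two regions. Consequently, $\|\kappa_1\|_{C^{1/2}(\Omega_1)}\le C\|d\|_X$.

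We extend $\kappa_1$ from $\Omega_1$ to $\mathbb R^n$ with the same Hölder bound and mollify it. This gives $\tilde\kappa_1$ with

$$\|\tilde\kappa_1-\kappa_1\|_{L^\infty(\Omega_1)}\le\eta\|d\|_X,\qquad\|\tilde\kappa_1\|_{H^2(\Omega)}\le C_\eta\|d\|_X.$$

Then $\kappa=\chi_1\tilde\kappa_1+\chi_2\kappa_2$ has the required properties. □

For $\bar u+v\in U$, we define $P_u(v)=D(v)+\frac12B_u(v,v)$.

**Lemma 5.2.** *Let $\bar u+v\in U$, and let $u\in U$ satisfy $\|u-\bar u\|_X\le r\le r_*$. Then*

$$P_u(v)\ge c\|v\|_X^2-Cr^{2/3}\|v\|_X^{5/3}, \tag{5.2}$$

$$\hat J(\bar u+v)-\hat J(\bar u)\le P_u(v)+C\|v\|_X^2+Cr^{2/3}\|v\|_X^{5/3}, \tag{5.3}$$

$$\hat J(\bar u+v)-\hat J(\bar u)\ge c\|v\|_X^2-C\|v\|_{V'}^2. \tag{5.4}$$

*Proof.* By (3.8) and Lemma 2.1 ii), we have

$$|B_u(v_1,v_1)-B_{\bar u}(v_1,v_1)|\le Cr^{2/3}\langle G|v_1|,|v_1|\rangle\le Cr^{2/3}\|v_1\|_{L^1}^{5/3}. \tag{5.5}$$

Moreover, $D(v)=D(v_1)+D(v_2)\ge D(v_1)$ by (3.6). Thus (5.2) follows from Theorem 3.3 and Lemma 3.4. In particular, $P_{\bar u}(v)\ge c\|v\|_X^2$.

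Next, we use (3.4) at $\bar u$, Lemma 5.1 at $\bar u$ with $d=v$, and Young's inequality. For every $\eta>0$, we obtain

$$|\hat J(\bar u+v)-\hat J(\bar u)-P_{\bar u}(v)|\le\eta\|v\|_X^2+C_\eta\|v\|_{V'}^2.$$

A small fixed η gives (5.4). The same estimate gives (5.3), in view of (5.5) and the bound $|B_u(v_2,v_2)|+|B_{\bar u}(v_2,v_2)|\le C\|v_2\|_{H^{-1}}^2$. □

The next lemma shows that one of finitely many proximal steps reduces the error by any prescribed factor. Their number does not depend on the current accuracy.

**Lemma 5.3.** *For every $\vartheta\in(0,1/8]$, there are $\eta\in(0,\vartheta]$, $r_0\in(0,r_*]$ and a finite set $\mathcal N$, depending only on ϑ and on the quantities that determine $C$, with the following property. Let $u\in U$ and $\|u-\bar u\|_X\le r$, where $0<r\le r_0$. Then there is $\psi\in\mathcal N$ such that every $w\in U$ with $Q(w)\le\inf_UQ+\eta r^2$ satisfies*

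$$\|w-\bar u\|_X\le\vartheta r,\qquad\hat J(w)-\hat J(\bar u)\le\vartheta r^2. \tag{5.6}$$

*Proof.* Put $d=\bar u-u$, and let $e,q$ be as in Lemma 3.2. By (3.5),

$$\bar\pi-\pi_u=-T_ud+e\cdot q+\rho,\qquad\|\rho\|_V\le Cr.$$

Take κ from Lemma 5.1. Then $(\kappa+\rho)/r$ lies in a ball of $V$ of radius $C_\eta$. We choose $\mathcal N$ such that every element of this ball is within η of some $\psi\in\mathcal N$, both in $L^\infty$ and in $H_0^1$. Such a finite set is obtained by nodal interpolation on a fixed, sufficiently fine mesh, followed by rounding of the nodal values. Let ψ approximate $(\kappa+\rho)/r$ in this sense.

With $v=w-\bar u$, expanding (4.2) gives

$$\begin{aligned}Q(w)-Q(\bar u)&=P_u(v)+\langle\pi_u-\bar\pi+r\psi,v\rangle+B_u(d,v)\\&=P_u(v)+\big[\langle T_ud+\kappa,v\rangle+B_u(d,v)\big]+\langle r\psi-\kappa-\rho,v\rangle-\langle e\cdot q,v\rangle.\end{aligned}$$

The left-hand side is at most $\eta r^2$. By (5.1), the choice of ψ and (3.7), the last three terms together have modulus at most $(2\eta+Cr^{1/3})\,r\|v\|_X$. Setting $s=\|v\|_X/r$ and using (5.2), we obtain

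$$cs^2-Cr^{1/3}s^{5/3}\le r^{-2}P_u(v)\le\eta+(2\eta+Cr^{1/3})s, \tag{5.7}$$

where $c$ and $C$ do not depend on η.

Let $s_0>0$. If $s\ge s_0$, division of (5.7) by $s^2$ gives

$$c\le Cr^{1/3}s_0^{-1/3}+\eta s_0^{-2}+(2\eta+Cr^{1/3})s_0^{-1},$$

which is false for small η and $r_0$. Thus $s$ can be made as small as we wish. By (5.3) and (5.7), the same is true of $r^{-2}(\hat J(w)-\hat J(\bar u))$. □

It remains to find a suitable starting point.

**Lemma 5.4.** *If $M\ge C$, there is a root whose pair is adapted and whose control satisfies $\|u_0-\bar u\|_X\le CM^{-1/2}$.*

*Proof.* Let $\Omega_1$ and $\Omega_2$ be the unions of the cubes that meet $\{\bar\pi\ge\beta\}$ and $\{\bar\pi\le-\beta\}$, respectively. For $M\ge C$, these cubes lie in Ω and form an adapted pair, because $\bar\pi$ is bounded in $C^{1/2}$ and vanishes on $\partial\Omega$.

On each cube of $\Omega_1$, let $w$ be a constant that minimizes $g(s)+\pi^Ms$ over $[u_a,u_b]$, where $\pi^M$ is the mean of $\bar\pi$ on that cube. For $v_1=(w-\bar u)1_{\Omega_1}$, Theorem 3.3 yields

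$$c\|v_1\|_{L^1}^2\le D(v_1)\le\langle\bar\pi-\pi^M,v_1\rangle\le CM^{-1/2}\|v_1\|_{L^1}.$$

On each cube of $\Omega_2$, let $w$ be the mean of $\bar u$. By Poincaré's inequality on the cubes, the error in $H^{-1}$ is at most $C/M$. Rounding $w$ to the values allowed for roots adds an error of at most $C/M$. □

Now we can prove our main result.

**Theorem 5.5.** *Let Ω and $a$ be as in Section 2, with $n\in\{2,3\}$. There are parameters $M,\mathcal N,\eta,r_0$ and constants $C,\nu$, depending only on $\Omega,a,m,u_a,u_b,R$ and $\beta>0$, such that the following holds for all data satisfying Assumptions 1 and 2. For every $K\ge1$, the output $u$ of Algorithm 1 satisfies*

$$\hat J(u)-\min_{U_{ad}}\hat J\le4^{-K}. \tag{5.8}$$

*For every $\varepsilon\in(0,1)$, an admissible control whose cost is within ε of the global minimum is computed with at most $C\varepsilon^{-\nu}$ operations. In particular, this holds for (1.1) uniformly in $\alpha\in[0,1]$.*

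*Proof.* Take $\eta$, $r_0$ and $\mathcal N$ from Lemma 5.3 with $\vartheta=1/8$. Choose $M$ so large that the root of Lemma 5.4 satisfies $\|u_0-\bar u\|_X\le r_0$.

We claim that, for this root, each list $\mathcal L_j$ contains a control $u_j$ with $\|u_j-\bar u\|_X\le2^{-j}r_0$. This is true for $j=0$. Suppose it is true for some $j<K$. By Lemma 3.4, the form $B_{u_j}$ is positive semidefinite on $L^2(\Omega_2)$. By Lemma 4.1, all steps from $u_j$ therefore have accuracy $\eta r_j^2$. By Lemma 5.3, one of them yields a control $u_{j+1}$ that satisfies (5.6) with $r=r_j$. This proves the claim.

The costs in the last lists are known up to errors $\eta r_{K-1}^2/2$. Hence the cost of the output exceeds the minimum by at most $(\vartheta+\eta)r_{K-1}^2\le4^{-K}$.

We may assume $|\mathcal N|\ge2$. The total number of steps is then at most $C|\mathcal N|^K$, and each step takes at most $C16^{\nu_1K}$ operations. With $K=\lceil\log_4(1/\varepsilon)\rceil$, the assertion follows for $\nu=2\nu_1+\log_4|\mathcal N|$. □

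The exponent depends on the data bounds only through the growth of the lists. This growth can be avoided if, for some $\mu>0$,

$$\hat J(u)\ge\hat J(\bar u)+\mu\|y_u-\bar y\|^2\qquad\text{for all }u\in U_{ad}. \tag{5.9}$$

Notice that (5.9) does not exclude other local minimizers.

**Theorem 5.6.** *i) In the setting of Theorem 5.5, suppose that (5.9) holds. With parameters that depend also on μ, the greedy variant of Algorithm 1 satisfies (5.8). For $\varepsilon\in(0,1)$, it reaches accuracy ε with at most $C_\mu\log(2/\varepsilon)$ proximal steps and $C_\mu\varepsilon^{-\nu_0}$ operations, where $\nu_0$ is an absolute constant.*

*ii) For a dense set of $\zeta\in L^2$, the problem with state cost $\Psi(y)-\langle\zeta,y\rangle$ satisfies (5.9) with some $\mu>0$. In particular, for fixed remaining data, (1.1) satisfies (5.9) for a dense set of targets $z$.*

*Proof.* i) Consider an adapted pair, and let $u=\bar u+v\in U$. Choose a smooth function ι with $\iota(s)=1/s$ for $|s|\ge\beta/2$. For scalar $\phi\in V$, put $\Phi=\phi\,\iota(\bar\pi)\bar p$. Then $\|\Phi\|_V\le C\|\phi\|_V$, and $\bar y\cdot\Phi=\phi$ on $\Omega_1\cup\Omega_2$. Hence

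$$\langle v,\phi\rangle=\langle\bar yv,\Phi\rangle=-\langle y_u-\bar y,(A^*+u)\Phi\rangle,$$

which gives $\|v\|_{V'}\le C\|y_u-\bar y\|$. By (5.4) and (5.9), there is $C_\mu\ge1$ with

$$\|u-\bar u\|_X^2\le C_\mu\big(\hat J(u)-\hat J(\bar u)\big)\qquad\text{for all }u\in U.$$

We repeat the induction of Theorem 5.5 with $\vartheta=1/(8C_\mu)$. The control retained in Step 3 has cost at most $\hat J(\bar u)+2\vartheta r_j^2$. It is therefore within $r_j/2$ of $\bar u$, and the induction continues. Each root now requires $|\mathcal N|K$ steps, so we may take $\nu_0=2\nu_1+1$.

ii) The function $W(\zeta)=\min_{u\in U_{ad}}\big(\hat J(u)-\langle\zeta,y_u\rangle\big)$ is Lipschitz on $L^2$. Such a function has a proximal subgradient on a dense set ([25], Chapter 1, Theorem 3.1). At each point ζ of this set, there are $y^*\in L^2$ and $L>0$ with

$$W(\zeta+\xi)\ge W(\zeta)-\langle y^*,\xi\rangle-L\|\xi\|^2$$

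for all small ξ. Since $W$ is Lipschitz, this holds for all ξ after enlarging $L$. For every $u\in U_{ad}$, it follows that

$$\hat J(u)-\langle\zeta,y_u\rangle-W(\zeta)\ge\sup_\xi\big(\langle y_u-y^*,\xi\rangle-L\|\xi\|^2\big)=\frac1{4L}\|y_u-y^*\|^2.$$

Inserting a minimizer shows that $y^*$ is its state. For (1.1), the perturbation replaces $z$ by $z+\zeta$ and adds a constant to the cost. □

We complete this section with the case of finitely many materials.

**Corollary 5.7.** *Let $Z\subset[u_a,u_b]$ be a fixed finite set containing $u_a$, $0$ and $u_b$. In the setting of Theorem 5.5, the infimum of $\hat J$ over controls with values in $Z$ is attained up to ε by such a control that is computed with $C_Z\varepsilon^{-\nu}$ operations.*

*Proof.* Replace $g$ by its linear interpolant at the points of $Z$, which again satisfies Assumption 2. The resulting problem (3.1) is a relaxation. Solve it to accuracy $\varepsilon/2$ on a grid of width $h\le c\varepsilon$.

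Split each cell into two slabs that carry the two neighbouring values from $Z$, so that the mean of the control is preserved. This leaves the interpolated control cost unchanged and alters the control by at most $Ch$ in $H^{-1}$. By (3.3), the state cost changes by at most $Ch$. □

## 6. Lower Bounds without Sparsity or without the Bilinear Mechanism

In this section, we show that Theorem 5.5 depends on both features of the problem. We use the resisting oracle argument of [26]. The result concerns the whole class of state costs in Assumption 2, not the particular cost in (1.1).

**Theorem 6.1.** *Let $\Omega=(0,1)^n$, $m=1$, $A=-\Delta$, $f=1$, $[u_a,u_b]=[0,1]$, and let $R$ be a sufficiently large constant. Consider either of the following problems:*

*a) the bilinear equation (2.1) with $g=0$;*

*b) the linear equation $Ay+u=f$ with $g(s)=|s|$.*

*Suppose that a deterministic algorithm accesses Ψ only through values and gradients, and reaches accuracy ε for every Ψ as in Assumption 2. Then, for small ε, it needs at least $\exp(c\,\varepsilon^{-n/(n+4)})$ evaluations in the worst case.*

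*Proof.* Divide $E=[1/4,3/4]^n$ into $N$ cubes $E_i$ of side $h$. For $\xi\in\{0,1\}^N$, let $y_\xi$ be the state of $u_\xi=\sum_i\xi_i1_{E_i}$. In case a), the maximum principle gives $y_\xi\ge c$ on $E$.

If $\xi_i\ne\xi_i'$, we test the equation for $y_\xi-y_{\xi'}$ with a nonnegative bump of height one scaled to $E_i$. In both cases, this gives $ch^n\le Ch^{n/2-2}\|y_\xi-y_{\xi'}\|$. Hence the $2^N$ balls in $L^2$ with centres $y_\xi$ and a suitable radius $\delta=ch^{2+n/2}$ are disjoint.

In case a), let $\Psi_0=0$. In case b), let $\Psi_0(y)=\langle A\chi,y\rangle$, where $\chi\in C_c^\infty(\Omega)$, $0\le\chi\le1$ and $\chi=1$ on $E$. The reduced cost in case b) is then a constant plus $\int(1-\chi)u$. In both cases, every $u_\xi$ is optimal for $\Psi_0$. Define

$$\Psi_\xi(y)=\Psi_0(y)-\delta^2\big(1-\|y-y_\xi\|^2/\delta^2\big)_+^2.$$

These functionals satisfy the bounds of Assumption 2 with $R$ independent of $h$ and ξ.

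Suppose that the algorithm makes fewer than $2^N-1$ evaluations on $\Psi_0$. Then one of the balls contains neither a query point nor the state of the output. On the corresponding $\Psi_\xi$, the algorithm returns the same control, and its error is at least $\delta^2$. We conclude by taking $N$ as large as possible subject to $\delta^2>\varepsilon$. □

## 7. Conclusion

A branching proximal method for uniformly solvable bilinear elliptic control problems on convex polygons and polyhedra was discussed. For a fixed positive sparsity weight and fixed data bounds, it was proved to approximate the global minimum in polynomial time, uniformly in the $L^2$ weight α ∈ [0,1] and for controls of both signs. The convexity assumption of [1] is thus not needed for a polynomial bound, although the exponent obtained here depends on the sparsity weight and on the data bounds. Under a growth condition that holds for a dense set of targets, a greedy variant converges linearly and the exponent is absolute. Whether an absolute exponent is possible for all targets is not decided by this analysis.
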